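# Matroid Relaxations of Degree Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well a matroid can enforce a degree bound on spanning trees. Consider the matroids on the edges of $K_n$ in which every spanning tree of maximum degree at most $k$ is independent. The best of them keeps the maximum degree of its independent sets down to exactly $D_n=\lceil(\sqrt{8n-7}-1)/2\rceil\approx\sqrt{2n}$, whenever $2\le k\le (D_n+1)/4$. An optimal matroid is represented by products of generic linear forms, while partition matroids cannot do better than $(n-1)/4$.

We also determine what is gained by adapting the matroid to the instance. For $k\ge2$ and $2k+1\le D\le\sqrt n$, the number of matroids needed to cover all these trees with degree guarantee $D$ is $(n/D^2)^n$, up to a factor $2^{O(n)}$. If the matroid only has to contain a given extreme point of the linear programming relaxation, then Goemans' guarantee $k+2$ is best possible for every $k\geq 2$. In particular, his orientation conjecture is false.

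## 1 Introduction

An instance of the Minimum Bounded Degree Spanning Tree problem consists of a graph $G=(V,E)$ on $n$ vertices, edge costs and an integer $k\ge2$. We seek a cheapest spanning tree of maximum degree at most $k$, whose cost is denoted by $OPT(k)$. Goemans [7] obtains a tree of cost at most $OPT(k)$ and maximum degree at most $k+2$. He replaces the degree bounds by a matroid $M$ and intersects it with the graphic matroid. The guarantee comes from the largest degree in an independent set of $M$. We call this the *degree* of $M$:
$$\Delta(M)=\max_{v\in V} r(\delta(v)),$$
where $r$ is the rank function and $\delta(v)$ is the star of edges at $v$.

Goemans builds his matroid from an extreme point of
$$Q(k)=\{x\ge0:\ x(E)=n-1,\ \ x(E(S))\le|S|-1\ \ (\emptyset\ne S\subset V),\ \ x(\delta(v))\le k\ \ (v\in V)\}.$$
Before doing so, he sets aside the idea of fixing one matroid for all costs. A matroid containing all subgraphs of maximum degree at most $k$, he remarks, may need degree $3k/2$ and probably more. This leads to the following question.

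**Question 1.** *How small can the degree of the matroid be, as a function of what it is allowed to know about the instance?*

Every spanning tree is the unique optimum for some costs. So a matroid that knows nothing about the costs must be a *$k$-relaxation*, meaning that every spanning tree of maximum degree at most $k$ is independent. Let $D_n=\lceil(\sqrt{8n-7}-1)/2\rceil$ be the least integer $D\geq 0$ with $\binom{D+1}2\ge n-1$.

**Theorem 2.** *Let $k\ge2$. Every $k$-relaxation on $K_n$ has degree at least $D_n$. For generic linear forms, the matroid of Figure 1 is a $k$-relaxation of degree at most $\max(D_n,4k-1)$. Hence the optimum is exactly $D_n$ when $k\le(D_n+1)/4$.*

> 1. Set $D=\max(D_n,4k-1)$.
> 2. Give each vertex $v$ a generic linear form $p_v$ in $D$ variables.
> 3. Declare $F\subseteq E$ independent if the quadratic forms $p_up_v$, $uv\in F$, are linearly independent.

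**Figure 1. A matroid relaxation that does not depend on the costs.**

Next, the matroid may be picked from a fixed list after the costs are known. Let $L(n,k,D)$ be the least number of matroids of degree at most $D$ on $K_n$ such that every spanning tree of maximum degree at most $k$ is independent in one of them.

**Theorem 3.** *There is an absolute constant $C$ such that, for $k\ge2$ and $2k+1\le D\le\sqrt n$,*
$$\Big(\frac{n}{CD^2}\Big)^n\le L(n,k,D)\le\Big(\frac{Cn}{D^2}\Big)^n .$$

Finally, the matroid may depend on an extreme point $x^*$ of $Q(k)$, as in [7]. The cost is preserved if $x^*$ lies in $P(M)$, the convex hull of the independent sets.

**Theorem 4.** *For every $k\ge2$, there are a graph and an extreme point $x^*$ of its polytope $Q(k)$ such that every matroid $M$ with $x^*\in P(M)$ has degree at least $k+2$.*

The previous bounds for the first setting appear to be those of [7]: the remark above, and the upper bound $k+\lfloor n/2\rfloor$ obtained by orienting $K_n$. Goemans proposed to reach $k+1$ with a better matroid, through a conjecture on orientations [7, Conjecture 12]. Singh and Lau [13] later reached $k+1$ by iterative relaxation. Theorem 4 shows that no matroid could have done so, and it refutes the conjecture. Fekete, Firla and Spille [6] study a complementary question, the number of matroids whose intersection describes matchings exactly.

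The proof of Theorem 2 is short enough to outline here. In Figure 1, the quadratic forms at $v$ are all multiples of $p_v$, so a star has rank at most $D$. The space of all quadratic forms has dimension $\binom{D+1}2$, and a dimension count shows that any graph of small degree with at most this many edges is independent. For the lower bound, we contract stars one after another. Each contraction should lower the rank of the remaining stars by one, for a total of $D+(D-1)+\dots+1$. This can fail for some stars, but we can build a Hamiltonian path that only relies on stars for which it succeeds.

Several ingredients are known. If all stars are uniform matroids, the bound $\binom{D+1}2$ is the classical weak saturation argument (see [8]); the point here is to allow arbitrary matroids. The matroid of Figure 1 is a symmetric power in the sense of Lovász [11], and it is dual to a generic rigidity matroid [3]. Under this duality, Lemma 6 below is a degree condition for rigidity of the kind conjectured by Krivelevich, Lew and Michaeli [10].

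Section 2 proves Theorem 2. Section 3 treats all subgraphs of maximum degree at most $k$, which is the setting of Goemans' remark. Section 4 shows that giving up the graphic matroid does not help. Sections 5 and 6 prove Theorems 3 and 4.

## 2 One Matroid for All Costs

We write $\mathrm{cl}$ for closure and $r(A\mid Z)=r(A\cup Z)-r(Z)$. We use Edmonds' theorems [5] that $P(M)=\{x\ge0:x(F)\le r(F)\text{ for all }F\}$ and that the intersection of two such polytopes is integral.

**The Lower Bound.** If $Z$ is a flat and $uv\notin Z$, then submodularity gives
$$r\big(\delta(v)\mid Z\cup\delta(u)\big)\le r\big(\delta(v)\mid Z+uv\big)= r\big(\delta(v)\mid Z\big)-1.\tag{1}$$

**Lemma 5.** *In every matroid of degree at most $D$ on $K_n$, some Hamiltonian path has rank at most $\binom{D+1}2$.*

*Proof.* We construct flats $Z_0\subseteq Z_1\subseteq\cdots$. At stage $i$, the vertices are partitioned into a *main path* and some *side paths*, with all their edges in $Z_i$, such that:

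- (a) $r(Z_i)\le D+(D-1)+\dots+(D-i+1)$;
- (b) if $i\ge1$, an end $h$ of the main path has $\delta(h)\subseteq Z_i$;
- (c) every end $v$ of a side path has $r(\delta(v)\mid Z_i)\le D-i$.

Initially $Z_0=\mathrm{cl}(\emptyset)$, the main path is empty, and every vertex is a side path.

Suppose a side path remains at stage $i$. As long as an edge of $Z_i$ joins ends of two different side paths, merge them along it. This preserves (c). Then choose a side path, with ends $u$ and $u'$, possibly equal. Put $Z_{i+1}=\mathrm{cl}(Z_i\cup\delta(u))$. Append the chosen path to the main path by the edge $hu'$, or make it the main path if $i=0$.

Now (b) holds with $h=u$, and (a) follows from (c) for $u$. If $v$ is an end of another side path, then $uv\notin Z_i$, so (1) gives (c).

By (c), side paths exist only at stages $i\le D$. The process therefore ends with a Hamiltonian path inside a flat of rank at most $D+(D-1)+\dots+0$. $\square$

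In a $k$-relaxation with $k\geq2$, this path has rank $n-1$. The lower bound of Theorem 2 follows.

**The Dimension Count.** The upper bound follows from the next lemma, since generic forms work for all of the finitely many trees at once.

**Lemma 6.** *Let $D\ge4k-1$, and let $H$ be a graph with maximum degree at most $k$ and at most $\binom{D+1}2$ edges. For generic linear forms $p_v$ in $D$ variables, the products $p_up_v$, $uv\in E(H)$, are linearly independent.*

*Proof.* We work over $\mathbb C$. Let $X$ be the $n\times D$ matrix whose rows are the $p_v$. A linear dependence is a nonzero symmetric matrix $\Omega$, supported on the edges of $H$, with $X^{T}\Omega X=0$. We classify the pairs $(\Omega,X)$ by $\rho=\operatorname{rank}\Omega$ and $j=\operatorname{rank}\Omega X$.

A symmetric matrix of rank $\rho$ has a nonsingular principal submatrix $\Omega[J,J]$ of order $\rho$, and then $\Omega=\Omega[V,J]\,\Omega[J,J]^{-1}\,\Omega[J,V]$. The rows in $J$ contain at most $k\rho$ entries corresponding to edges of $H$. So the possible matrices $\Omega$ of rank $\rho$ form a set of dimension at most
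$$m(\rho)=\min\Big\{k\rho,\binom{D+1}2\Big\}.$$

Fix such an $\Omega$. It defines a nondegenerate form on $\mathbb C^n/\ker\Omega\cong\mathbb C^\rho$, and $X$ induces a linear map $\mathbb C^D\to\mathbb C^\rho$. The equation $X^T\Omega X=0$ says that the image of this map, which has dimension $j$, is totally isotropic. Thus $j\le\min(D,\rho/2)$. The totally isotropic $j$-dimensional subspaces form a variety of dimension $j(\rho-j)-\binom{j+1}2$, and the maps into any one of them form a space of dimension $jD$. Hence the corresponding matrices $X$ have codimension at least
$$c(\rho,j)=D\rho-jD-j(\rho-j)+\binom{j+1}2=(D-j)(\rho-j)+\frac{j(j+1)}2 .$$

We claim that $c(\rho,j)\ge m(\rho)$. If $\rho\ge2D$, then $\rho-j\ge D$ and
$$c(\rho,j)\ge (D-j)D+\binom{j+1}2\ge\binom{D+1}2 .$$
If $\rho\le2D-1$, the derivative $3j+\frac12-D-\rho$ of $c$ in $j$ is nonpositive on $[0,\rho/2]$. Therefore
$$c(\rho,j)\ge c(\rho,\rho/2)=\frac{\rho\,(4D-\rho+2)}8\ge\frac{\rho\,(D+1)}4\ge k\rho .$$

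The pairs $(\Omega,X)$ of each type thus form a constructible set of dimension at most $nD$. Its projection to $X$ has fibers of dimension at least one, because $\Omega$ can be scaled. So the matrices $X$ admitting a dependence have dimension less than $nD$. $\square$

**Partition Matroids.** The matroids used in [7] cannot come close to Theorem 2.

**Proposition 7.** *For $k\ge2$, a partition matroid that is a $k$-relaxation on $K_n$ has degree at least $(n-1)/4$.*

*Proof.* Let $A$ be a class with capacity $b$. Matchings are independent, so the vertices of a maximum matching in $A$ form a vertex cover of $A$ of size at most $2b$. Assign each edge of $A$ to one of its ends, choosing an end outside the cover if there is one. Each vertex $v$ receives at most $2b$ edges, so $r(\delta(v)\cap A)$ is at least half the number it receives. Summing over classes and vertices gives $\sum_v r(\delta(v))\ge\frac12\binom n2$. $\square$

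**Independent Spanning Trees.** Matroid intersection only outputs spanning trees, so one might hope that the independent sets of large degree are harmless. This can gain at most a factor of three.

**Proposition 8.** *Let $n\ge6$ and $k\ge2$. In every $k$-relaxation $M$ on $K_n$, some independent spanning tree has maximum degree at least $\Delta(M)/3$.*

*Proof.* Let $I\subseteq\delta(v)$ be independent with $|I|=\Delta(M)$. For each Hamiltonian path, augment $I$ with edges of the path to an independent set of size $n-1$. Let $y$ be the average of these sets, and let $x\equiv 2/n$ be the average of the paths. Then $z=(2x+y)/3$ lies in $P(M)$, has $z(E)=n-1$, and satisfies $\frac23x\le z\le x+\frac13\chi(I)$, where $\chi(I)$ is the characteristic vector of $I$.

If $1\le|S|\le2n/3$, then $z(E(S))\le(|S|-1)(|S|/n+1/3)\le|S|-1$. If $|S|=n-j>2n/3$, then $j+1\le n/2$, and the edges outside $E(S)$ have $z$-weight at least $\frac23 j\,(2-\frac{j+1}n)\ge j$. Again $z(E(S))\le|S|-1$.

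So $z$ lies in the spanning tree polytope, and it is a convex combination of independent spanning trees. One of them has degree at least $z(\delta(v))\ge|I|/3$ at $v$. $\square$

**Computing the Matroid.** For each tree, Lemma 6 gives a nonzero minor of degree $2(n-1)$ in the coefficients of the forms. Draw the coefficients uniformly from $\{1,\dots,n^{2n}\}$. By the Schwartz–Zippel lemma and a union bound over at most $n^{n-2}$ trees, the result is a $k$-relaxation with probability at least $1-2n^{-n-1}$. It can be restricted to any graph on $n$ vertices.

Since the matroid ignores the objective, it also applies to nonlinear ones. For two matroids represented over $\mathbb Q$ and costs given in unary, a common base of prescribed cost can be found in randomized polynomial time [4]. Suppose that some spanning tree of maximum degree at most $k$ has a prescribed cost. After truncating our matroid to rank $n-1$ by a random projection, we find a tree of exactly that cost and of maximum degree at most $\max(D_n,4k-1)$.

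## 3 General Subgraphs

When all subgraphs of maximum degree at most $k$ must be independent, the right order is $\sqrt{kn}$, in place of the $3k/2$ noted in [7].

**Theorem 9.** *Let $1\le k<n$. The least degree of a matroid on $K_n$ in which all subgraphs of maximum degree at most $k$ are independent lies between $\sqrt{kn}-k$ and $\max(\lceil\sqrt{kn}\,\rceil,4k-1)$.*

*Proof.* The upper bound is Lemma 6. For the lower bound, let the matroid have degree $D$. We maintain a flat $Z$, initially $\mathrm{cl}(\emptyset)$, and an inclusionwise maximal $H\subseteq Z$ of maximum degree at most $k$. Let $W$ be the set of vertices of degree less than $k$ in $H$.

While $|W|>k$, pick $u\in W$ and replace $Z$ by $\mathrm{cl}(Z\cup\delta(u))$. Add to $H$ edges from $u$ to other vertices of $W$ until $u$ has degree $k$. Then extend $H$ to be maximal again.

Let $w$ be a vertex that is still in $W$ after $i$ rounds. At the start of each of those rounds, either $uw\notin Z$ and (1) applies, or $uw\in H$ by maximality. The second case occurs at most $k-1$ times, since the vertices $u$ are distinct. Hence $r(\delta(w)\mid Z)\le\min(D,D-i+k-1)$. Summing over the rounds gives $r(Z)\le kD+\binom D2$.

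At the end, $H$ is independent and has at least $k(n-k)/2$ edges. So $k(n-k)\le2kD+D^2$, that is, $kn\le(D+k)^2$. $\square$

## 4 Two Arbitrary Matroids

So far one matroid has excluded cycles and the other has limited degrees. The two could share these tasks differently, but this gains almost nothing.

**Theorem 10.** *Let $n\ge6$, and let $M_1,M_2$ be matroids on $K_n$. Suppose that every Hamiltonian path is independent in both, and that every common independent set is a forest of maximum degree at most $D$. Then $\binom{D+1}2\ge n-5$.*

*Proof.* Call a set $U$ of at least three vertices *$i$-tight* if $r_i(E(U))=|U|-1$. We need two facts.

First, every such $U$ is 1-tight or 2-tight. The matroid intersection theorem gives a partition $E(U)=A_1\cup A_2$ with $r_1(A_1)+r_2(A_2)=|U|-1$. Every Hamiltonian path on $U$ must then have exactly $r_1(A_1)$ edges in $A_1$. Any two edges of $E(U)$ lie on a Hamiltonian cycle on $U$, and deleting one or the other shows that they lie in the same part. So one part is empty.

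Second, if $U$ and $U'$ are 1-tight and share at least three vertices, then $U\cap U'$ is 1-tight. This follows from submodularity, because $E(U)\cup E(U')$ contains a Hamiltonian path on $U\cup U'$.

We now find a set $Y$ of at least $n-4$ vertices such that all stars inside $Y$ are independent in one of the matroids. If every triple is 1-tight, then each star spans $M_1$, which has rank at least $n-1$. We can then take $Y=V$.

Otherwise, let $A=\{a,b,c\}$ be a triple that is not 1-tight. By the second fact, some $y\notin A$ lies in all 1-tight sets containing $A$. Put $Y=V\setminus(A+y)$. By the first fact, $A\cup S$ is 2-tight for every $S\subseteq Y$. Fix $v\in Y$ and let
$$F=\{cb,ba,av\}\cup\{vw:w\in Y-v\}.$$
In $M_2$, the path $c,b,a,v,w$ spans $E(A\cup\{v,w\})$. Thus $F$ spans all edges inside $A$ and between $A$ and $Y$. The path $w,a,c,b,w'$ in turn spans the edge $ww'$. So $F$ spans $E(A\cup Y)$, whose rank is $|Y|+2=|F|$. Hence $F$ is independent in $M_2$, as required.

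In either case, the other matroid has degree at most $D$ on $E(Y)$. Lemma 5 gives $|Y|-1\le\binom{D+1}2$. $\square$

With three matroids the degree drops to $2k$. Orient $K_n$ arbitrarily, and intersect the graphic matroid with the two partition matroids bounding indegrees and outdegrees by $k$.

## 5 Many Matroids

Theorem 3 rests on two lemmas that hold in any simple graph.

**Spread-Out Points.** The first lemma uses the sampling argument of Karger, Klein and Tarjan [9].

**Lemma 11.** *Let $M$ have degree at most $D$, and let $x\in P(M)$ satisfy $x_e\le\varepsilon\le1$ for all $e$. Then $x(E)\le nD\sqrt{2\varepsilon}$.*

*Proof.* Put each vertex in a set $S$ independently with probability $q=\sqrt{\varepsilon/2}$. Let $A_v$ be the set of edges from $v$ to its neighbors in $S$. Call $e\in\delta(v)$ *new at $v$* if $e\notin\mathrm{cl}(A_v-e)$. This event is independent of the event $e\in A_v$. The edges of $A_v$ that are new at $v$ form an independent set, so there are at most $D$ of them. Hence the expected number of edges new at $v$ is at most $D/q$.

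Let $Z$ be the closure of the stars of $S$. It contains every $A_v$, so an edge outside $Z$ is new at both ends. Taking expectations in $x(E)\le r(Z)+\varepsilon|E\setminus Z|$ gives
$$x(E)\le qnD+\frac{\varepsilon nD}{2q}=nD\sqrt{2\varepsilon}.\qquad\square$$

For example, the point $x\equiv2/n$ of $Q(2)$ on $K_n$ forces degree at least $(n-1)/(2\sqrt n)$. So Goemans' matroid could not be built from an arbitrary feasible point.

**Sparse Small Sets.** The orientation in [7] requires every vertex set to be sparse. With a different matroid, only small sets matter. The construction is an instance of the truncated matroids of Balcan and Harvey [1], and we include a direct proof.

**Lemma 12.** *Let $\alpha\ge0$, $\beta\ge k\geq1$ and $R\ge1$ be integers. Suppose that $|E(U)|\le\alpha|U|$ whenever $|U|\le2R/\beta$. Then there is a matroid of degree at most $\alpha+\beta$ in which every subgraph with maximum degree at most $k$ and at most $R$ edges is independent.*

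*Proof.* Call $U$ *small* if $|U|\le2R/\beta$. Write $F-U$ for the edges of $F$ with no end in $U$. Define
$$g(F,U)=(\alpha+\beta)|U|-|E(U)|+|F-U|,\qquad r(F)=\min\Big\{R,\ \min_{U\text{ small}}g(F,U)\Big\}.$$
For small $U$ we have
$$g(F,U)\ge\beta|U|+|F-U|.\tag{2}$$
Thus $r(\emptyset)=0$, and adding an edge raises $r$ by $0$ or $1$.

The function $g$ is submodular in the pair $(F,U)$. Indeed, an edge contributes $f(1-a)(1-b)-ab$, where $f$ indicates membership in $F$ and $a,b$ indicate membership of its ends in $U$. The mixed second differences $b-1$, $a-1$ and $f-1$ are nonpositive.

Consider two sets $F,F'$. If one has $r$-value $R$, the submodular inequality for $r$ follows from monotonicity. Otherwise their minimizers $U,U'$ have size less than $R/\beta$, by (2). Then $U\cup U'$ is small, and the inequality follows from that for $g$. So $r$ is a matroid rank function.

If singletons are small, then $U=\{v\}$ gives $r(\delta(v))\le\alpha+\beta$. If they are not, then $r(\delta(v))\leq R<\beta$. Finally, if $F$ has maximum degree at most $k$, then (2) gives $g(F,U)\ge|F|$. $\square$

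**Proof of Theorem 3.** Let $M$ have degree at most $D$, and suppose it has $t\ge1$ independent Hamiltonian paths. Their average $x$ lies in $P(M)$. Subadditivity of entropy over the edges gives $\ln t\le\sum_e x_e(1+\ln(1/x_e))$. Applying Lemma 11 to the part of $x$ with values at most $\exp(-s)$, we get
$$\sum_e x_e\ln\frac1{x_e}=\int_0^\infty x\big(\{e:x_e\le \exp(-s)\}\big)\,ds\le n\int_0^\infty\min\{1,\sqrt2D\exp(-s/2)\}\,ds=n\big(\ln(2D^2)+2\big).$$
So $t\le(2\mathrm e^3D^2)^n$. There are $n!/2$ Hamiltonian paths to cover, which proves the lower bound.

For the upper bound, let $a=\lfloor(D-1)/2\rfloor$, so that $a\ge k$ and $a\ge D/3$. Call a graph *good* if $|E(U)|\le(a+1)|U|$ whenever $|U|\le2n/a$. Apply Lemma 12 to a good graph with $\alpha=a+1$, $\beta=a$ and $R=n-1$, and make the missing edges loops. This gives a matroid of degree at most $D$ on $K_n$ containing all spanning trees of that graph of maximum degree at most $k$.

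Let $G$ contain each edge independently with probability $q=a^2/(\mathrm e^3n)$, and condition on $G$ containing a given spanning tree $T$. A set of size $u\le 2n/a$ that violates goodness spans at least $au$ edges outside $T$. With $\theta=au/(2n)\le1$, such a set exists with probability at most
$$\Big[\frac{\mathrm en}u\Big(\frac{\mathrm euq}{2a}\Big)^a\Big]^u=\Big[\frac{\mathrm ea}2\,\theta^{a-1}\mathrm e^{-2a}\Big]^u\le3^{-u}.$$
Summing over $u\ge 1$ and removing the conditioning, $G$ is good and contains $T$ with probability at least $q^{n-1}/2$. By a union bound over the trees, among $\lceil2q^{1-n}n\ln n\rceil$ independent samples the good ones cover all spanning trees with positive probability. Since $q\ge D^2/(9\mathrm e^3n)$, the upper bound follows. $\square$

**Regular Graphs.** The same lemmas extend Theorem 9, up to constant factors, to Ramanujan graphs.

**Corollary 13.** *Let $G$ be $d$-regular with second largest eigenvalue at most $\lambda$, where $\lambda\ge0$, and let $1\le k\le d$. The least degree of a matroid containing all subgraphs of $G$ of maximum degree at most $k$ lies between $\frac14\sqrt{kd}$ and $\frac32\sqrt{kd}+\frac\lambda2+2$.*

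*Proof.* By Vizing's theorem, $E$ splits into $d+1$ matchings. Averaging over the unions of $k$ of them shows that $x\equiv k/(d+1)$ lies in $P(M)$. Lemma 11 then gives the lower bound. For the upper bound, use $2|E(U)|\le(d|U|/n+\lambda)|U|$ and apply Lemma 12 with $R=\lfloor kn/2\rfloor$, $\beta=\lceil\sqrt{kd}\,\rceil$ and $\alpha=\lceil(\sqrt{kd}+\lambda)/2\rceil$. $\square$

## 6 Why Not $k+1$?

To prove Theorem 4, we construct an extreme point containing many light edges, and show that a matroid of degree $k+1$ must make too many of them parallel. We first work in the subtour polytope
$$SUB=\{x\ge0:\ x(\delta(v))=2\ \ (v\in V),\ \ x(\delta(S))\ge2\ \ (\emptyset\ne S\subset V)\}.$$
A set $S$ is *tight* if $x(\delta(S))=2$. We use a standard gluing fact (see [2]): if $S$ is tight, and shrinking $S$ and shrinking $V\setminus S$ both give points of $SUB$, then $x\in SUB$. Indeed, a cut $A$ that does not cross $S$ appears in one of the shrunk graphs. If $A$ crosses $S$, then $x(\delta(A))\ge x(\delta(A\cap S))+x(\delta(A\cup S))-2\ge2$.

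**A Gadget.** Extreme points like the following one were first found by Cheung (see [12]).

**Lemma 14.** *For $N\ge3$, some simple graph has an extreme point of $SUB$ with an edge of value $1$ and with a vertex $z$ incident to exactly $2N$ edges, each of value $1/N$.*

*Proof.* Take $z$ and blocks $\{a_i,b_i,c_i,d_i\}$ for $i\in\mathbb Z_N$. Give

- value $1$ to $a_ib_i$ and $c_id_i$;
- value $1-1/N$ to $b_ic_i$ and $d_ia_{i+1}$;
- value $1/N$ to $d_ia_i$, $zb_i$ and $zc_i$.

Each block is tight. Shrinking its complement to a vertex $o$ gives a convex combination of the tours $o,a_i,b_i,c_i,d_i$ and $o,b_i,a_i,d_i,c_i$. Shrinking all blocks gives a wheel with rim values $1-1/N$ and spoke values $2/N$, whose cuts all have value at least $2$. By gluing, the point lies in $SUB$.

Now take any point of $SUB$ on these edges that keeps the blocks tight and the edges $a_ib_i$, $c_id_i$ at $1$. Let $t_i$ be its value on $d_ia_i$. Tightness gives $b_ic_i$ the value $1-t_i$. The degree equations give $1-t_i$ on both $d_{i-1}a_i$ and $d_ia_{i+1}$, and $t_i$ on $zb_i$ and $zc_i$. So all $t_i$ are equal, and the equation at $z$ gives $t_i=1/N$. The point is therefore extreme. $\square$

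**The Core.** Fix $N\ge100$. Let $U$ be the vertex set of a complete binary tree of height $N$. Let $H$ join each vertex to its parent and its grandparent, when these exist.

**Lemma 15.** *For every $k\ge2$, there is an extreme point $x^*$ of some $Q(k)$ whose support induces $H$ on $U$, with $x^*_e=1/N$ on $H$ and $x^*(\delta(v))=k$ for all $v\in U$.*

*Proof.* Let $T_v$ consist of $v$ and its descendants. If $v$ has children $v_1,v_2$, put $T'_v=\{v\}\cup T_{v_2}$, so that $T_v=T'_v\cup T_{v_1}$. Let $\mathcal L$ be the laminar family of all sets $\{v\}$, $T_v$ and $T'_v$.

An edge of $H$ leaving one of these three sets has an end at $v$ or at a child of $v$. Since $H$ has maximum degree $8$, each edge shares a cut $\delta_H(S)$, $S\in\mathcal L$, with at most $4\cdot24<N$ others. So $E(H)$ splits into $N$ classes, some possibly empty, each meeting every such cut at most once.

*Tours.* Give each $u\in U$ two auxiliary vertices $u',u''$. Let $\hat S$ consist of $S$ and its auxiliary vertices. Fix a class $F$. By induction on $S\in\mathcal L$, we build a Hamiltonian path on $\hat S$ with two properties:

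- its edges with both ends in $U$ are exactly the edges of $F$ inside $S$;
- its ends are auxiliary, except that if an edge of $F$ leaves $S$, then the endpoint of that edge in $S$ is one end of the path.

For $S=\{u\}$, take $u,u',u''$ if $F$ meets $u$, and $u',u,u''$ otherwise. Any other $S$ is a disjoint union of two members $A,B$ of $\mathcal L$. If an edge of $F$ joins $A$ to $B$, connect their paths by it; no edge of $F$ then leaves $S$. Otherwise connect two auxiliary ends. Finally, close the path on $\hat U$ into a tour.

Take the union of the $N$ tours, keeping parallel edges, and give every edge the value $1/N$. This is a point of $SUB$ that induces $H$ on $U$. Every $\hat S$ with $S\in\mathcal L\setminus\{U\}$ is tight.

*Fixing the values.* Replace each auxiliary vertex by a copy of the gadget with $z$ removed, its $2N$ edges taking the place of the edges at $z$. By gluing, we obtain a point $x$ of $SUB$ on a simple graph $G'$.

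Suppose that $x$ is the midpoint of $x^1,x^2\in SUB$, and let $m=x^1-x^2$. Every set tight for $x$ is tight for both points. Shrinking the complement of a gadget copy and applying Lemma 14 shows that $m$ vanishes on all edges meeting that copy. So $m$ is supported on $H$, and $m(\delta_H(S))=0$ for all $S\in\mathcal L$.

If $A$ and $B$ are disjoint and $A,B,A\cup B\in\mathcal L$, it follows that $m$ sums to zero on the edges between $A$ and $B$. Taking the pairs $(\{v\},T_{v_2})$ and $(T'_v,T_{v_1})$ shows that $m$ sums to zero on the edges between $v$ and $T_w$, for each child $w$ of $v$. The cut $\delta_H(T_w)$ consists of these edges and of the edge from $w$ to its grandparent, if there is one. So $m$ vanishes on all grandparent edges, and then on all parent edges. Thus $x$ is extreme.

*From tours to trees.* Delete an edge $st$ of value $1$ inside a gadget, and attach a new leaf to each of $s$ and $t$. Attach $k-2$ further leaves to every vertex of $G'$, and give all pendant edges the value $1$. The resulting point $x^*$ lies in $Q(k)$ and has degree $k$ at every vertex of $G'$.

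If $x^*$ is the midpoint of two points of $Q(k)$, both have the same pendant values and degrees as $x^*$. Removing the leaves and restoring $st$ turns them into points of $SUB$, because one side of every cut does not contain both $s$ and $t$. These points equal $x$, so $x^*$ is extreme. $\square$

**Proof of Theorem 4.** Suppose that $x^*\in P(M)$ and $\Delta(M)\le k+1$. No edge of the support is a loop. We walk down the binary tree, starting with the root $v_0$ and one of its children $v_1$.

Given $v_{i-1}$ and $v_i$ with $i<N$, let $Z_i=\mathrm{cl}(\delta(v_{i-1})\cup\delta(v_i))$. The two stars share an edge, so $r(Z_i)\le2k+1$. Let $w,w'$ be the children of $v_i$. The four vertices $v_{i-1},v_i,w,w'$ span five edges. The union of their stars therefore has weight $4k-5/N$, and hence rank at least $4k$.

If both $\delta(w)\cap Z_i$ and $\delta(w')\cap Z_i$ had rank at least $2$, this union would have rank at most $2k+1+2(k-1)=4k-1$. So we can choose a child $v_{i+1}$ with
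$$r(\delta(v_{i+1})\cap Z_i)=1.\tag{3}$$

Put $e_{i+1}=v_iv_{i+1}$ and $f_{i+1}=v_{i-1}v_{i+1}$. Both belong to the set in (3), so they are parallel. For $i\le N-2$, the edge $e_{i+2}\in\delta(v_{i+1})$ is parallel to $f_{i+2}\in\delta(v_i)\subseteq Z_i$. Hence $e_{i+2}$ also belongs to the set in (3), and it is parallel to $e_{i+1}$.

The edges $e_2,f_2,\dots,e_N,f_N$ thus form a set of rank $1$ and weight $2(N-1)/N>1$. This contradicts $x^*\in P(M)$. $\square$

**The Orientation Conjecture.** Conjecture 12 of [7] states that the support of every extreme point of $Q(k)$ can be oriented so that $\sum_{e\in\delta^-(v)}(1-x^*_e)\le1$ at every vertex. Goemans' orientation, in which all indegrees are at most two, achieves this with $2$ in place of $1$. That constant is the right one.

**Corollary 16.** *For every $k\ge2$, the conjecture is false, and it remains false if $1$ is replaced by any constant less than $2$.*

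*Proof.* The graph $H$ has $2|U|-4>|U|$ edges. In any orientation, two of them enter the same vertex, and they contribute $2-2/N$ to its sum. The integer $N$ can be arbitrarily large. $\square$
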